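# A Sharp Lefschetz Fixed Point Theorem for Nearly Uniformly Lipschitz Operators on Uniformly Prox-Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we consider a bounded, closed, uniformly $l$-prox-regular subset of a real Hilbert space whose Hausdorff measure of noncompactness $\chi$ is smaller than $l$. We prove that a continuous, nearly uniformly $L$-Lipschitz self-mapping with nonzero Lefschetz number has a fixed point if $L<\frac{\pi}{2}\frac{\chi/l}{\arcsin(\chi/l)}$, the bound being $\pi/2$ when $\chi/l=0$. The diameter of the set may be arbitrarily large compared with $l$. Over this class of sets, neither the bound on $L$ nor the condition $\chi<l$ can be improved.

**Keywords:** prox-regular sets; fixed point problems; nearly uniformly Lipschitz operators; Lefschetz number; measure of noncompactness

**MSC:** 47H10; 47H09; 47H08; 55M20

## 1. Introduction

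The fixed point theory of uniformly Lipschitz operators was initiated by Goebel and Kirk [1]. Given a nonempty, bounded, closed, convex subset $C$ of a real Hilbert space $\mathcal H$, it asks whether an operator $S\colon C\to C$ with

$$\|S^nx-S^ny\|\le L\|x-y\|,\quad \forall x,y\in C,\ n\ge1,$$

must have a fixed point. Lifschitz [2] proved this for $L<\sqrt2$, and Baillon [3] gave a counterexample with $L=\pi/2$. In 2026, Ma [4] and D. and M. Tingley [5] closed the gap by showing that $L<\pi/2$ suffices.

In 2005, Sahu [6] introduced the nearly uniformly $L$-Lipschitz operators, for which the inequality holds up to an additive error that tends to zero. In 2019, Chen, Pitea and Zhu [7] considered such operators on uniformly $l$-prox-regular sets. They proposed an algorithm for finding a fixed point that also solves a split system of nonconvex variational inequalities. The existence of fixed points is a hypothesis of their convergence theorem, which leads to the following question.

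*When does a nearly uniformly $L$-Lipschitz self-mapping of a uniformly $l$-prox-regular set have a fixed point?*

Rotations of a circle show that a topological condition is needed. For compact sets and continuous operators, the classical theorem of Lefschetz provides one: the Lefschetz number $\Lambda(S)$ should be nonzero. For condensing and nonexpansive operators, results of this type are known on finite unions of convex sets [8,9].

Other results restrict the geometry of the whole set. Goebel and Schöneberg [10] treated nonexpansive operators on bounded sets onto which every point of the closed convex hull has a unique projection. In 2026, Espínola García and Tingley [11] studied closed convex subsets of complete CAT(1) spaces that lie in a ball of radius $R<\pi/2$. They proved that $L<\frac\pi2\cos R$ suffices, and that the exact threshold on a round cap of the Hilbert sphere is $\frac\pi2\frac{\sin R}{R}$.

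These results do not cover general noncompact prox-regular sets, which may be large and topologically complicated. We show that the size that matters is the Hausdorff measure of noncompactness $\chi(C)$. Put

$$\kappa(0)=\frac\pi2,\qquad \kappa(t)=\frac{\pi t}{2\arcsin t},\quad 0<t\le1. \tag{1}$$

This function decreases continuously from $\pi/2$ to $1$. For a bounded, closed, uniformly $l$-prox-regular set $C$ and a continuous, nearly uniformly $L$-Lipschitz operator $S\colon C\to C$, Theorem 2 states that

$$\chi(C)<l,\quad L<\kappa\big(\chi(C)/l\big),\quad \Lambda(S)\ne0\quad\Longrightarrow\quad Fix(S)\neq\emptyset .$$

The case $l=\infty$ contains the Hilbert space theorem of [4,5]. The number $\kappa(\sin R)$ is the threshold found in [11] for round caps, so these caps are extremal in the whole class. The factor $2/\pi$ in our estimates comes from the quarter-circle argument of [4,5], which originates in [12]. To combine it with the Lefschetz number, we replace $S$ by a linear isometry acting on a space of orbits, and we compress this space equivariantly into finite dimensions.

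## 2. Preliminaries

Throughout, $C$ is a nonempty, bounded, closed subset of a real Hilbert space $\mathcal H$. We write $dist_C$ for the distance to $C$, $Proj_C$ for the metric projection, and $B(u,r)$ for closed balls.

**Definition 1.** [13,14] *The set $C$ is uniformly $l$-prox-regular, $l\in(0,\infty]$, if for all $u\in\mathcal H$ and $p\in Proj_C(u)$,*

$$\langle u-p,x-p\rangle\le\frac{\|u-p\|}{2l}\|x-p\|^2,\quad\forall x\in C. \tag{2}$$

**Proposition 1.** [13,14] *If $C$ is uniformly $l$-prox-regular, then every point of $\{u: dist_C(u)<l\}$ has exactly one projection onto $C$, and $Proj_C$ is continuous on this set.*

**Definition 2.** [6] *Let $L>0$. An operator $S\colon C\to C$ is nearly uniformly $L$-Lipschitz if there are numbers $b_n\geq 0$ with $b_n\to0$ such that*

$$\|S^nx-S^ny\|\le L(\|x-y\|+b_n),\quad\forall x,y\in C,\ n\ge1. \tag{3}$$

*It is nearly asymptotically nonexpansive if (3) holds with constants $k_n\to1$ in place of $L$.*

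Since $C$ is bounded, a nearly asymptotically nonexpansive operator is nearly uniformly $1$-Lipschitz.

**Definition 3.** *The Hausdorff measure of noncompactness $\chi(C)$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ in $\mathcal H$ cover $C$.*

We use singular homology with rational coefficients. If $H_*(M)$ is finite-dimensional, the Lefschetz number of a continuous map $f\colon M\to M$ is

$$\Lambda(f)=\sum_i(-1)^i\operatorname{tr}\big(f_*|H_i(M)\big).$$

A space $M$ is *finitely dominated* if its identity is homotopic to a composition $M\to Y\to M$, where $Y$ is a compact polyhedron. In this case $H_*(M)$ is finite-dimensional, and the image $Z$ of $Y$ is a compact set for which $H_*(Z)\to H_*(M)$ is onto.

**Lemma 1.** *If $C$ is uniformly $l$-prox-regular and $\chi(C)<l$, then $C$ is finitely dominated.*

**Proof.** Cover $C$ by finitely many balls of radius $r<l$, and let $P_V$ be the orthogonal projection onto the span $V$ of their centers. Then $\|x-P_Vx\|\le r$ on $C$. Hence $Proj_C((1-t)x+tP_Vx)$ is a homotopy from the identity to $Proj_C\circ P_V$. The compact set $\overline{P_V(C)}$ lies in the open subset $\{u\in V: dist_C(u)<l\}$ of $V$, so it lies in a compact polyhedron contained in that subset. □

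We need the Koopman–von Neumann decomposition. Its real form follows by complexification.

**Proposition 2.** [15] *Let $T$ be a surjective linear isometry of a Hilbert space $\mathcal K$, and let $\mathcal K_0$ be the closure of the union of its finite-dimensional invariant subspaces. If $\eta\perp\mathcal K_0$, then $\frac1n\sum_{m=1}^n|\langle T^{-m}\eta,v\rangle|\to0$ for every $v\in\mathcal K$.*

The next lemma is a form of the Lefschetz formula for periodic maps; see [16]. We include a proof by the Frobenius argument for traces, in the spirit of [17].

**Lemma 2.** *Let $g$ be a simplicial automorphism of a compact polyhedron $Y$, and suppose that $g$ fixes no point of $Y$. Let $f\colon Y\to Y$ be continuous and homotopic to $f^2$ through maps commuting with $g$. Then $\Lambda(gf)=0$.*

**Proof.** Let $\Gamma$ be the finite cyclic group generated by $g$. After a barycentric subdivision, each simplex is fixed pointwise by its stabilizer. All powers $f^n$, $n\ge1$, are $\Gamma$-homotopic to $f$. By equivariant cellular approximation [18], we may assume that $f$ and these homotopies are cellular.

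Fix a subgroup $H$, with fixed set $Y^H$. The simplices with stabilizer $H$ form a basis of the chain complex $D_*$ of the pair $(Y^H,\bigcup_{H'\supsetneq H}Y^{H'})$. This complex is free over the commutative ring $R=\mathbb Z[\Gamma/H]$. Equivariant maps and homotopies preserve the pair, so

$$\tau_H=\sum_i(-1)^i\operatorname{tr}_R(f^n|D_i)\in R$$

does not depend on $n\ge1$.

Let $\omega_n$ be the ring endomorphism of $R$ induced by $\gamma\mapsto\gamma^n$. For a prime $p$ and $a\in R$, we have $a^p\equiv\omega_p(a)\pmod p$. By induction, $a^{p^j}\equiv\omega_p(a)^{p^{j-1}}\pmod{p^j}$ for $j\geq1$.

For a square matrix $M$ over $R$, write $\det(I-tM)=\prod_{d\ge1}(1-a_dt^d)$ as a formal power series. Logarithmic differentiation gives $\operatorname{tr}M^n=\sum_{d\mid n}d\,a_d^{n/d}$. Therefore,

$$\operatorname{tr}M^{p^k}\equiv\omega_p\big(\operatorname{tr}M^{p^{k-1}}\big)\pmod{p^k},\quad k\geq1.$$

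It follows that $\tau_H-\omega_p(\tau_H)$ is divisible by every $p^k$, and so it is zero. This holds for all primes, whence $\tau_H=\omega_{|\Gamma|}(\tau_H)\in\mathbb Z\cdot1$.

By the Hopf trace formula, $\Lambda(gf)$ is the sum over $H$ of $|\Gamma/H|$ times the coefficient of the identity in $(gH)\tau_H$. This coefficient vanishes for $H\neq\Gamma$, because $g\notin H$. It vanishes for $H=\Gamma$ as well, because $Y^\Gamma=\emptyset$. □

## 3. Means on Uniformly Prox-Regular Sets

In Sections 3 and 4, except in the statements of the theorems and in the corollary, $C$ is uniformly $1$-prox-regular. A finite $l$ is reduced to $1$ by scaling. If $l=\infty$, we read $t/l$ as $0$ and first replace $l$ by a large finite number, which preserves our strict inequalities.

For $x,y\in C$, put

$$\alpha(x,y)=2\arcsin\min\{1,\|x-y\|/2\}\in[0,\pi].$$

If $\alpha(x,y)<\pi$, then $\|x-y\|=2\sin(\alpha(x,y)/2)\le\alpha(x,y)$. Part (i) below is a version of the lens property of weakly convex sets [19].

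**Lemma 3.** *The following statements hold.*

- *(i) If $x,y\in C$, $s=\alpha(x,y)<\pi$ and $0\le a\le s$, then some $p\in C$ satisfies $\alpha(y,p)=a$ and $\alpha(p,x)\le s-a$.*
- *(ii) Let $G$ be an $L$-Lipschitz map from $C$ to a Hilbert space, with $\|G\|\ge d>0$ on $C$. If $\alpha(x,y)<\pi$, then the angle between $Gx$ and $Gy$ is at most $L\alpha(x,y)/d$.*
- *(iii) Let $h=dist_C(u)<1$ and $y=Proj_C(u)$. For all $x\in C$ and $\rho\in[0,\pi/2]$,*

$$\|x-u\|^2-\sin^2\rho\ \ge\ (1-h)\left(\|x-y\|^2-4\sin^2\frac\rho2\right). \tag{4}$$

**Proof.** (i) Let $w_t=(1-t)y+tx$, $t\in[0,1]$. Since $dist_C(w_t)<1$, the point $p_t=Proj_C(w_t)$ depends continuously on $t$. Put $A_t=\alpha(y,p_t)/2$ and $B_t=\alpha(p_t,x)/2$. We claim that $A_t+B_t<\pi/2$ implies $A_t+B_t\le s/2$.

This is clear if $p_t\in\{x,y\}$, so we exclude this case. If $p_t\neq w_t$, then (2) gives

$$\angle yp_tw_t\ge\pi/2-A_t,\qquad \angle w_tp_tx\ge\pi/2-B_t.$$

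As $w_t\in[y,x]$, these two angles add up to $\angle yp_tx$. Thus $\angle yp_tx\ge\pi-A_t-B_t$, which also holds if $p_t=w_t$. By the law of cosines,

$$\|x-y\|^2\ge4\sin^2A_t+4\sin^2B_t+8\sin A_t\sin B_t\cos(A_t+B_t)=4\sin^2(A_t+B_t),$$

and the claim follows.

The continuous function $A_t+B_t$ starts at $s/2$ and omits the interval $(s/2,\pi/2)$, so it never exceeds $s/2$. Since $2A_0=0$ and $2A_1=s$, we can choose $t$ with $2A_t=a$.

(ii) Repeated bisection by (i) joins $y$ to $x$ by $2^n$ steps in $C$, each of length at most $2^{-n}\alpha(x,y)$. Two vectors of norm at least $d$ that form an angle $\beta$ are at distance at least $2d\sin(\beta/2)$. By the triangle inequality for angles, the required angle is at most $2^{n+1}\arcsin\big(L\alpha(x,y)/(2^{n+1}d)\big)$ for large $n$. Let $n\to\infty$.

(iii) By (2), $\|x-u\|^2\ge h^2+(1-h)\|x-y\|^2$. It remains to observe that

$$h^2-\sin^2\rho+4(1-h)\sin^2\frac\rho2=(1-h-\cos\rho)^2\geq0.\qquad\square$$

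A *mean* on $C$ is a positive linear functional $\mu$ on $\ell^\infty(C)$ with $\mu(1)=1$. We write it as an integral and integrate bounded Hilbert-valued maps weakly. Its barycenter is $c_\mu=\int x\,d\mu$, and its standard deviation $\sigma_\mu$ is given by $\sigma_\mu^2=\int\|x-c_\mu\|^2d\mu$. Thus

$$\int\|x-u\|^2d\mu=\sigma_\mu^2+\|c_\mu-u\|^2,\quad\forall u\in\mathcal H.$$

The next lemma bounds the distance from the average of a Lipschitz map to its range.

**Lemma 4.** *Let $\mu$ be a mean on $C$ with $\sigma_\mu<1$, let $L>0$ and $\varepsilon\ge0$. Suppose that a map $G$ from $C$ to a Hilbert space satisfies $\|Gx-Gy\|\le L\|x-y\|+\varepsilon^2$ for all $x,y\in C$. Then*

$$dist_{G(C)}\left(\int G\,d\mu\right)\le(L+\varepsilon)\left(\frac2\pi\arcsin\sigma_\mu+4\varepsilon\right). \tag{5}$$

**Proof.** First, let $\varepsilon=0$. We may assume that $L=1$ and $\int G\,d\mu=0$. If (5) fails, there is $\rho\in(\arcsin\sigma_\mu,\pi/2)$ such that $\|G\|\ge d:=2\rho/\pi$ on $C$. Since $dist_C(c_\mu)\le\sigma_\mu<1$, we can put $y=Proj_C(c_\mu)$ and define

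$$\phi(x)=\left\langle Gx,\frac{Gy}{\|Gy\|}\right\rangle,\qquad \psi(x)=\frac{4\sin^2(\rho/2)-\|x-y\|^2}{2\sin\rho}.$$

Then $\int\phi\,d\mu=0$, while (4) with $u=c_\mu$ gives $\int\psi\,d\mu>0$. We obtain a contradiction by proving that $\phi\ge\psi$ on $C$.

Fix $x\in C$ and let $s=\alpha(x,y)$. If $s<\pi$, then $\psi(x)=(\cos s-\cos\rho)/\sin\rho$.

Suppose that $s\le\rho$. The function $\sin(t/d)/\sin t$ decreases on $(0,\rho]$, because $d<1$ and $t\cot t$ decreases on $(0,\pi/2]$. Its value at $\rho$ is $1/\sin\rho$. As $s/d\le\pi/2$, Lemma 3(ii) yields

$$\phi(x)\ge d\cos\frac sd=\int_s^\rho\sin\frac td\,dt\ge\int_s^\rho\frac{\sin t}{\sin\rho}\,dt=\psi(x).$$

Suppose that $s>\rho$. Since $\phi$ is $1$-Lipschitz, it is enough to find $p\in C$ with $\alpha(y,p)\le\rho$ and $\psi(p)-\psi(x)\ge\|p-x\|$. If $\|x-y\|\ge2$, then $p=y$ has this property. Otherwise, take $p$ from Lemma 3(i) with $a=\min\{\rho,\pi-s\}$. Then $\rho\le(s+a)/2\le\pi/2$, and so

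$$\psi(p)-\psi(x)=\frac{2\sin\frac{s+a}2\,\sin\frac{s-a}2}{\sin\rho}\ge2\sin\frac{s-a}2\ge\|p-x\|.$$

This settles the case $\varepsilon=0$.

For $\varepsilon>0$, the restriction of $G$ to a maximal $\varepsilon$-separated subset of $C$ is $(L+\varepsilon)$-Lipschitz. By Kirszbraun's theorem, it extends to an $(L+\varepsilon)$-Lipschitz map $\widetilde G$ on $C$. We have $\|G-\widetilde G\|\le2(L+\varepsilon)\varepsilon$ on $C$, so the first part, applied to $\widetilde G$, gives (5). □

A mean is *$S$-invariant* if $\mu(f\circ S)=\mu(f)$ for all $f\in\ell^\infty(C)$. For any sequence $\{y_N\}\subset C$, the means $\frac1N\sum_{n=1}^N\delta_{S^ny_N}$ have a weak* cluster point $\nu$. It is $S$-invariant and satisfies

$$\sigma_\nu^2+\|c_\nu-u\|^2\le\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\|S^ny_N-u\|^2,\quad\forall u\in\mathcal H. \tag{6}$$

We can now carry the variance reduction of [4,5] over to our setting.

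**Theorem 1.** *Let $C$ be bounded, closed and uniformly $l$-prox-regular, and let $S\colon C\to C$ be continuous and nearly uniformly $L$-Lipschitz. If an $S$-invariant mean $\mu_0$ satisfies $\sigma_{\mu_0}<l$ and $L<\kappa(\sigma_{\mu_0}/l)$, then $S$ has a fixed point.*

**Proof.** Let $l=1$ and $q=L/\kappa(\sigma_{\mu_0})<1$. Let $\mu$ be an invariant mean with $\sigma_\mu\le\sigma_{\mu_0}$, and define

$$G_N\colon C\to\mathcal H^N,\qquad G_Nx=N^{-1/2}(S^nx-c_\mu)_{n=1}^N .$$

Invariance gives $\int G_N\,d\mu=0$. By (3), Lemma 4 applies with $\varepsilon^2=L\big(\frac1N\sum_{n\le N}b_n^2\big)^{1/2}$, which tends to $0$. Hence there are $y_N\in C$ with

$$\limsup_{N\to\infty}\|G_Ny_N\|\le\frac{2L}\pi\arcsin\sigma_\mu\le q\sigma_\mu.$$

By (6), some invariant mean $\nu$ satisfies $\sigma_\nu^2+\|c_\nu-c_\mu\|^2\le q^2\sigma_\mu^2$.

Iterating, we obtain invariant means $\mu_j$ with $\sigma_{\mu_j}\le q^j$ and $\|c_{\mu_{j+1}}-c_{\mu_j}\|\le q^{j+1}$. Thus $c_{\mu_j}$ converges to a point $p$, and $\int\|x-p\|^2d\mu_j\to0$. In particular, $p\in C$.

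Since $S$ is bounded and continuous at $p$, for each $\varepsilon>0$ there is $M$ with $\|Sx-Sp\|\le\varepsilon+M\|x-p\|^2$ on $C$. Consequently, $c_{\mu_j}=\int Sx\,d\mu_j\to Sp$, and $Sp=p$. □

## 4. Lefschetz Fixed Point Theorem

In this section, $S\colon C\to C$ is continuous and satisfies (3), with $\chi(C)<1$ and $L<\kappa(\chi(C))$. Choose $r>\chi(C)$ and $\theta>1$ such that $\theta^2r<1$ and $\theta^2L\le\kappa(\theta^2r)$. Then

$$\frac{2L}\pi\arcsin t\le\frac t{\theta^2},\quad 0\le t\le\theta^2r. \tag{7}$$

Fix finitely many balls $B(u_i,r)$ that cover $C$, each of which meets $C$.

We first construct the space of orbits. Let $\operatorname{LIM}$ be a Banach limit. Equip the bounded sequences in $\mathcal H$ with the form $\operatorname{LIM}_n\langle\xi_n,\eta_n\rangle$, factor out the vectors of norm zero, and complete. The result is a Hilbert space $\mathcal K$. Changing finitely many terms does not change the class of a sequence, so the shift $T(\xi_n)=(\xi_{n+1})$ is a surjective linear isometry of $\mathcal K$.

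For $m\ge0$ and $x\in C$, let $F_mx\in\mathcal K$ be the class of a sequence whose $n$th term is $S^{n-m}x$ for $n\ge m$. By (3), each $F_m$ is $L$-Lipschitz. Moreover,

$$F_m=T^{-m}F_0,\qquad TF_m=F_mS. \tag{8}$$

Put

$$X_0=\bigcup_{m\ge0}F_m(C),\qquad X=\overline{X_0},\qquad \mathcal N=\{z\in\mathcal K: dist_X(z)<\theta r\}.$$

These sets are bounded, and $T$ maps each of them onto itself.

We always represent $\xi\in X_0$ by a sequence in $C$ with $\xi_{n+1}=S\xi_n$ for large $n$. Then $\xi=F_m\xi_m$ for large $m$. For $\xi,\eta\in X_0$, relation (3) gives $\limsup_n\|\xi_n-\eta_n\|\le L\|\xi_m-\eta_m\|$ for all large $m$. Taking the lower limit in $m$, we obtain

$$\limsup_{n\to\infty}\|\xi_n-\eta_n\|\le L\|\xi-\eta\|. \tag{9}$$

Three lemmas on $X$ are required. The first shows that $X$ is paraconvex at small scales, in the sense of Michael [20], and gives an equivariant version of his retraction.

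**Lemma 5.** *There is a continuous retraction $\Psi\colon\mathcal N\to X$ with $\Psi T=T\Psi$.*

**Proof.** Let $\mu=\sum_i\lambda_i\delta_{\xi^i}$ be a finitely supported probability measure on $X_0$, and let $\mu_m=\sum_i\lambda_i\delta_{\xi^i_m}$. We have

$$\sigma_\mu^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|\xi^i-\xi^j\|^2=\operatorname{LIM}_m\sigma_{\mu_m}^2,$$

so $\liminf_m\sigma_{\mu_m}\le\sigma_\mu$. Also, $c_\mu=\int F_m\,d\mu_m$ for large $m$. Lemma 4 and (7) therefore give

$$dist_X(c_\mu)\le\sigma_\mu/\theta^2\quad\text{whenever }\sigma_\mu<\theta^2r. \tag{10}$$

For $z\in\mathcal N$, let $j(z)$ be the infimum, over all such $\mu$, of

$$J_z(\mu)=\int\|\xi-z\|^2d\mu+(\theta^2-1)\|c_\mu-z\|^2=\sigma_\mu^2+\theta^2\|c_\mu-z\|^2 .$$

The inequality $J_z(\frac{\mu+\nu}2)\ge j(z)$ and the parallelogram law give

$$\frac{\theta^2-1}2\|c_\mu-c_\nu\|^2\le J_z(\mu)+J_z(\nu)-2j(z). \tag{11}$$

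Hence the barycenters of all minimizing sequences converge to the same point, which we call $\Phi z$. This uniqueness implies $\Phi T=T\Phi$.

By boundedness, there is $M$ with $|J_z(\mu)-J_{z'}(\mu)|\le M\|z-z'\|$ for all $\mu$ and all $z,z'\in\mathcal N$. Then (11) yields $(\theta^2-1)\|\Phi z-\Phi z'\|^2\le4M\|z-z'\|$, so $\Phi$ is continuous.

Dirac measures show that $j(z)\le\theta^2dist_X(z)^2<(\theta^2r)^2$. Applying (10) along a minimizing sequence, we get

$$\|\Phi z-z\|\le dist_X(z),\qquad dist_X(\Phi z)\le dist_X(z)/\theta .$$

Thus $\Phi$ maps $\mathcal N$ into itself and fixes every point of $X$. Its iterates converge uniformly, and their limit is the required retraction. □

**Lemma 6.** *There is a finite-dimensional $T$-invariant subspace $W\subset\mathcal K$ whose orthogonal projection $P$ satisfies*

$$dist_X\big((1-t)\xi+tP\xi\big)\le r,\quad\forall\xi\in X,\ t\in[0,1].$$

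**Proof.** Let $\rho=\arcsin r$ and $y_i=Proj_C(u_i)$. By (4), every $x\in C$ satisfies $\alpha(x,y_i)\le\rho$ for some $i$. By (7), $L\rho/r<\pi/2$, so $\varepsilon:=r\cos(L\rho/r)$ is positive.

With $\mathcal K_0$ as in Proposition 2, choose $W$ so that the $\mathcal K_0$-component of each $F_0y_i$ is at distance less than $\varepsilon$ from $W$. By (8) and Proposition 2, for every unit vector $v\perp W$ there are arbitrarily large $m$ with

$$\langle v,F_my_i\rangle<\varepsilon\quad\text{for all }i. \tag{12}$$

It suffices to treat $\xi\in X_0$. Let $z=(1-t)\xi+tP\xi$, and suppose that $dist_X(z)>r$. Then $v=(\xi-z)/\|\xi-z\|$ is orthogonal to $W$, and $\langle v,z\rangle=(1-t)\|\xi-P\xi\|\ge0$.

Choose $m$ such that (12) holds and $\xi=F_m\xi_m$. Then choose $i$ with $\alpha(\xi_m,y_i)\le\rho$. Apply Lemma 3(ii) to $G=F_m-z$ with $d=r$. It shows that the angle between $v$ and $F_my_i-z$ is at most $L\rho/r$. Consequently,

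$$\langle v,F_my_i\rangle\ge\langle v,F_my_i-z\rangle\ge r\cos(L\rho/r)=\varepsilon,$$

which contradicts (12). □

The projection $P$ commutes with $T$. By Lemmas 5 and 6, the maps

$$h_t\colon X\to X,\qquad h_t(\xi)=\Psi\big((1-t)\xi+tP\xi\big), \tag{13}$$

commute with $T$ and form a homotopy from the identity to $\Psi P$. The compact set $A=\overline{P(X)}$ lies in the open subset $\Omega=W\cap\mathcal N$ of $W$. As in Lemma 1, it follows that $X$ is finitely dominated.

**Lemma 7.** $\Lambda(T|_X)=\Lambda(S)$.

**Proof.** By (8), the map $F_{0*}\colon H_*(C)\to H_*(X)$ satisfies $F_{0*}S_*=T_*F_{0*}$. It suffices to show that it is onto and that $S_*$ is nilpotent on its kernel.

Let $Z\subset X$ be compact, with $H_*(Z)\to H_*(X)$ onto. Cover $Z$ by finitely many open balls of radius $\varepsilon$ with centers $\xi^i\in X_0$, and let $\{\lambda_i\}$ be a subordinate partition of unity on $Z$. By (9), there is $m$ such that

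$$\xi^i=F_m\xi^i_m,\qquad\|\xi^i_m-\xi^j_m\|\le L(\|\xi^i-\xi^j\|+\varepsilon),\quad\forall i,j.$$

If $\lambda_i(z)>0$, then $u(z)=\sum_j\lambda_j(z)\xi^j_m$ is within $3L\varepsilon$ of $\xi_m^i$. For small $\varepsilon$, the map $\varphi=Proj_C\circ u$ is therefore defined and continuous on $Z$, and $\|\varphi(z)-\xi^i_m\|\le6L\varepsilon$. Hence

$$\|F_m\varphi(z)-z\|\le(6L^2+1)\varepsilon<r.$$

Applying $\Psi$ to line segments, we see that $F_m\varphi$ is homotopic to the inclusion $Z\to X$. Thus $F_{m*}$ is onto, and so is $F_{0*}=T_*^mF_{m*}$.

Next, let $P_V$ be the orthogonal projection of $\mathcal H$ onto the span of the points $u_i$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. By (9), the formula $e(\xi)=\lim_{\mathcal U}P_V\xi_n$ defines an $L$-Lipschitz map on $X_0$, which extends to $X$. Since $dist_C(e(\xi))\le r<1$, the map $E=Proj_C\circ e\colon X\to C$ is continuous.

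Let $Z'\subset C$ be compact, with $H_*(Z')\to H_*(C)$ onto. Choose $n$ such that $b_n<\varepsilon$ and $\|P_VS^nx-e(F_0x)\|<\varepsilon$ on a finite $\varepsilon$-net of $Z'$. For small $\varepsilon$, we get

$$\|S^nx-e(F_0x)\|\le r+(3L+1)\varepsilon<1,\quad\forall x\in Z'.$$

Projecting line segments onto $C$ shows that $S^n$ and $EF_0$ are homotopic on $Z'$. Thus $S_*^n=E_*F_{0*}$, which vanishes on the kernel of $F_{0*}$. □

We now come to the main result.

**Theorem 2.** *Let $C$ be a nonempty, bounded, closed, uniformly $l$-prox-regular subset of a real Hilbert space, $l\in(0,\infty]$, with $\chi(C)<l$. Let $S\colon C\to C$ be continuous and nearly uniformly $L$-Lipschitz, where*

$$L<\kappa\big(\chi(C)/l\big)$$

*and $\kappa$ is given by (1). Then $\Lambda(S)$ is defined, and $S$ has a fixed point whenever $\Lambda(S)\ne0$.*

**Proof.** By Lemma 1, $\Lambda(S)$ is defined. Assume that it is nonzero, take $l=1$, and keep the notation above.

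First, we prove that $T$ has a fixed point in $X$. Suppose that it has none. Since $\Psi T=T\Psi$, it has none in $\Omega$ either. By (13), the maps

$$f_t=Ph_t\Psi\colon\Omega\to A$$

form a homotopy from $f=P\Psi$ to $f^2$.

Let $\mathcal G$ be the closure of $\{T^n|_W:n\in\mathbb Z\}$ in the orthogonal group of $W$. By continuity, its elements preserve $dist_X|_W$, $\Omega$ and $A$, and they commute with every $f_t$. As $\mathcal G$ is a compact abelian Lie group, its elements of finite order are dense. Choose such an element $g$ so close to $T|_W$ that $g$ has no fixed point in $A$ and $[Ta,ga]\subset\Omega$ for all $a\in A$.

Cover $A$ by finitely many closed cubes contained in the open $g$-invariant set $\Omega\setminus Fix(g)$. Let $Y$ be the union of their images under the powers of $g$. The bounding hyperplanes of all these cubes cut $Y$ into convex cells, which $g$ permutes. Hence $g$ is simplicial for the barycentric subdivision of $Y$, and Lemma 2 applies to $f|_Y$. We obtain

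$$\Lambda(S)=\Lambda(T|_X)=\Lambda(\Psi TP|_X)=\Lambda(\Psi gP|_X)=\Lambda(gf|_Y)=0 .$$

The first equality is Lemma 7, the second follows from (13), and the third uses the segments $[Ta,ga]$. The fourth is the commutativity of the trace, applied to $gP\colon X\to Y$ and $\Psi\colon Y\to X$. This contradiction shows that $Tz=z$ for some $z\in X$.

It remains to pass from $T$ to $S$. Choose $\varepsilon>0$ with $r+3L\varepsilon\le\theta^2r$, and $\xi\in X_0$ with $\|\xi-z\|\le\varepsilon$. Then $\|T^k\xi-\xi\|\le2\varepsilon$ for all $k$, and (9) gives

$$\limsup_{n\to\infty}\|S^k\xi_n-\xi_n\|\le2L\varepsilon,\quad k\ge1.$$

One of the balls $B(u_i,r)$ contains $\xi_n$ for infinitely many $n$. For each $N$, we can therefore choose a term $y_N$ of this sequence with

$$\|S^ky_N-u_i\|\le r+3L\varepsilon,\quad 1\le k\le N.$$

By (6), there is an $S$-invariant mean $\nu$ with $\sigma_\nu\le\theta^2r<1$. Since $L<\kappa(\theta^2r)\le\kappa(\sigma_\nu)$, Theorem 1 provides a fixed point of $S$. □

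Because $\kappa(t)>1$ for $t<1$, the bound on $L$ is automatic for nearly asymptotically nonexpansive operators. We record two cases in which the Lefschetz number is immediate.

**Corollary 1.** *Let $C$ be as in Theorem 2. Let $S\colon C\to C$ be continuous, and either nearly asymptotically nonexpansive or nearly uniformly $L$-Lipschitz with $L<\kappa(\chi(C)/l)$. Then $S$ has a fixed point in each of the following cases:*

- *(i) $C$ is contractible, which holds in particular if $\operatorname{diam}C<2l$;*
- *(ii) $C$ has nonzero Euler characteristic and $\|Sx-x\|<2l$ for all $x\in C$.*

**Proof.** A segment of length less than $2l$ with endpoints in $C$ lies in $\{dist_C<l\}$. Projecting such segments contracts $C$ when $\operatorname{diam}C<2l$, and it deforms $S$ to the identity in case (ii). Thus $\Lambda(S)$ equals $1$ in case (i) and the Euler characteristic in case (ii). □

## 5. Examples

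The first example shows that both numerical conditions of Theorem 2 are sharp. The operator is the spherical version of Baillon's map from [11] (Proposition 5.1). We verify the properties that we need for the norm distance.

**Example 1.** Let $0<t\le1$, $\rho=\arcsin t$ and $\lambda=\pi/(2\rho)\ge1$. In $\mathbb R\oplus\ell^2$, consider the closed, contractible set

$$C=\{x(s,v):=(\cos s,\ v\sin s): 0\le s\le\rho,\ \|v\|=1\}.$$

It lies within distance $t$ of a segment and contains an infinite-dimensional sphere of radius $t$. Hence $\chi(C)=t$.

Let $p\in Proj_C(u)$ and $x\in C$. The vector $x-\langle x,p\rangle p$ is either zero or the initial direction of a great circle arc from $p$ to $x$ inside $C$. Its inner product with $u-p$ is thus nonpositive, and

$$\langle u-p,x-p\rangle\le(\langle x,p\rangle-1)\langle u-p,p\rangle\le\tfrac12\|u-p\|\,\|x-p\|^2 .$$

So $C$ is uniformly $1$-prox-regular.

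Let $R$ be the right shift of $\ell^2$, let $e_1$ be the first unit vector, and define

$$Sx(s,v)=\big(\cos\rho,\ t\cos(\lambda s)e_1+t\sin(\lambda s)Rv\big).$$

We have

$$\|x(s,v)-x(s',v')\|^2=4\sin^2\frac{s-s'}2+\sin s\sin s'\,\|v-v'\|^2 .$$

The squared distance between the images is $t^2$ times the same expression, with $\lambda s,\lambda s'$ in place of $s,s'$. Since $\sin\lambda a\le\lambda\sin a$ for $a\in[0,\rho]$, the operator $S$ is Lipschitz with constant $\lambda t=\kappa(t)$.

The range of $S$ lies in the rim $\{s=\rho\}$, where $S$ acts as the fixed-point-free isometry $x(\rho,v)\mapsto x(\rho,Rv)$. Therefore $S$ is uniformly $\kappa(t)$-Lipschitz, $\Lambda(S)=1$, and $Fix(S)=\emptyset$.

For $t<1$, this shows that Theorem 2 fails at $L=\kappa(\chi(C)/l)$. Baillon's original example [3] does the same for $l=\infty$. For $t=1$, the operator is nonexpansive, so Corollary 1 fails when $\chi(C)=l$.

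**Example 2.** Let $C=\{(a,v)\in\mathbb R^3\oplus\ell^2:\|a\|=1,\ \|v\|\le\frac12\}$. This set is uniformly $1$-prox-regular, with $\chi(C)=\frac12$ and $\kappa(\frac12)=\frac32$. It is neither compact nor contractible, it is not a finite union of convex sets, and the origin has infinitely many projections onto it.

Since $C$ is homotopy equivalent to the $2$-sphere, $\Lambda(S)=1+\deg S$. By Theorem 2, every continuous, nearly uniformly $L$-Lipschitz self-mapping with $L<\frac32$ and $\deg S\ne-1$ has a fixed point. The isometry $(a,v)\mapsto(-a,v)$ shows that the degree $-1$ must be excluded.

## 6. Conclusions

In this paper, we proved a Lefschetz theorem for continuous, nearly uniformly $L$-Lipschitz operators on bounded, closed, uniformly $l$-prox-regular sets, under the conditions $\chi(C)<l$ and $L<\kappa(\chi(C)/l)$. Both conditions are optimal for this class, although an individual set may allow a larger $L$. Applied to each component of the operator $(S_1,S_2)$ of [7], the theorem gives conditions under which its fixed point set is nonempty. Whether that set meets the solution set of the split system remains a separate hypothesis. The sets in Example 1 are not weakly closed, and we leave open the optimal bound for weakly closed sets when $l$ is finite.
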